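# Smooth saddle lifts for bilevel equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the upper level of a bilevel equilibrium problem can be replaced, for all lower levels at once, by a smooth, well-conditioned saddle function with auxiliary variables. The upper bifunction is assumed $\beta$-strongly monotone with an $L$-Lipschitz diagonal subdifferential $F$, and the saddle function must reproduce $F$ exactly. Let $1-\tau$ be the best contraction factor of the maps $I-\mu F$. In any real Hilbert space, one auxiliary copy of the space gives the condition number $\sqrt{4/\tau-3}$. This is optimal up to a factor $\sqrt8$ for every such bifunction, and up to an additive constant in the worst case. In $\mathbb R^n$ the whole copy is needed: with $n-1$ auxiliary variables the worst-case optimum is exactly $2/\tau-1$, the same as with none. In terms of $\kappa=L/\beta$, and for $n\ge2$, the worst-case optimum has order $\kappa^2$ with fewer than $n$ auxiliary variables and order $\kappa$ with $n$ or more.

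**MSC:** 47H05; 49J35; 90C33; 90C47

**Keywords:** Bilevel equilibrium problems; Diagonal subdifferential; Saddle functions; Extended formulations; Condition number

## 1 Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be closed and convex, and let $f,g:H\times H\to\mathbb R$ vanish on the diagonal. Write $\Omega$ for the set of all $x\in C$ with

$$g(x,y)\ge0\quad\text{for every }y\in C,\tag{1}$$

and suppose that $\Omega$ is nonempty, closed and convex. The bilevel equilibrium problem, which goes back to Chadli et al. [5], asks for $x^*\in\Omega$ with

$$f(x^*,y)\ge0\quad\text{for every }y\in\Omega.\tag{2}$$

In 2018, Yuying et al. [18] gave two strongly convergent methods for (2) when $f$ is $\beta$-strongly monotone and $F(x)=\partial_2f(x,x)$ is $L$-Lipschitz. Both methods use $f$ only through $F$, and the key estimate [18, Lemma 2.7] says that $I-\mu F$ is a contraction for small $\mu>0$. The upper bifunctions in their examples have much more structure: they are concave-convex and have Lipschitz gradients. This suggests a question.

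*Is every such upper level a smooth saddle problem once auxiliary variables are allowed? How well conditioned can that problem be, and how many auxiliary variables does it need?*

Since $\Omega$ is not known in advance, the saddle function must not depend on it. We call a saddle function that reproduces $F$ a *lift*, by analogy with extended formulations of polytopes [17].

In 1985, Krauss [9] represented every maximal monotone operator by a skew-symmetric saddle function, which need not be smooth. For gradients, two constructions with auxiliary variables are well known. The first is the augmented Lagrangian of Rockafellar [14], whose proximal form was studied by Dhingra et al. [8]. The second uses the Fenchel conjugate. Lan and Zhou [11] and Cohen et al. [6] used it to explain the square root in accelerated gradient methods, measuring conditioning in a Bregman distance that depends on the function.

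More recently, Shugart and Altschuler [15] separated quadratic saddle problems from variational inequalities by a constant factor in complexity. In 2026, Krivchenko et al. [10] studied stronger constraints satisfied by smooth saddle functions. We know of no earlier work on the best condition number of a lift or on the number of variables that it requires.

In this paper, we answer the question in the Hilbert norm, without assuming that $F$ is a gradient. Let $1-\tau$ be the best contraction factor of $I-\mu F$. First, we show that the best condition number of a lift always lies between $1/\sqrt{\tau(2-\tau)}$ and $\sqrt{4/\tau-3}$. In the worst case, the upper bound cannot be lowered by more than $12$. Second, we show that in $\mathbb R^n$ the worst-case optimum stays at $2/\tau-1$ until the number of auxiliary variables reaches $n$. For $n\ge2$, the same threshold separates the orders $(L/\beta)^2$ and $L/\beta$, with constants independent of $n$. At the cost of one dimension, our main lower bounds also hold for saddle functions that merely select the right solution of (2) for every $\Omega$.

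## 2 Preliminaries

Products of Hilbert spaces carry the Hilbert norm, and $t^+=\max\{t,0\}$, taken coordinatewise for vectors. The set $\partial_2f(x,x)$ is the subdifferential of $f(x,\cdot)$ at $x$. We use the hypotheses of [18] on the upper level, with a uniform constant in (A4).

**Condition A**

- (A1) Each $f(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable.
- (A2) Each $f(\cdot,y)$ is weakly upper semicontinuous.
- (A3) $f(x,y)+f(y,x)\le-\beta\|x-y\|^2$ for all $x,y$, where $\beta>0$.
- (A4) $\|u-v\|\le L\|x-y\|$ whenever $u\in\partial_2f(x,x)$ and $v\in\partial_2f(y,y)$.

The boundedness hypothesis (A5) of [18] follows from (A4). Under Condition A we have $\partial_2f(x,x)=\{F(x)\}$, where $F$ is $\beta$-strongly monotone and $L$-Lipschitz. Problem (2) has a unique solution, characterized by

$$x^*\in\Omega,\qquad\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in\Omega.\tag{3}$$

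Conversely, every such $F$ on $\mathbb R^n$ comes from $f(x,y)=\langle F(x),y-x\rangle$, which satisfies Condition A. We therefore specify examples by giving $F$.

Put $\kappa=L/\beta$, and define the *contraction gap*

$$\tau=\max_{\mu>0}\bigl(1-\operatorname{Lip}(I-\mu F)\bigr).$$

The expression is continuous in $\mu$, vanishes at $0$, and tends to $-\infty$ as $\mu\to\infty$. The choice $\mu=\beta/L^2$ shows that the maximum exists and that

$$1\ge\tau\ge1-\sqrt{1-\kappa^{-2}}\ge\frac1{2\kappa^2}.\tag{4}$$

**Definition 2.1** Let $Z$ be a real Hilbert space, $X=H\times Z$, $M>0$ and $0\le\sigma\le M$. A differentiable function $K:X\times X\to\mathbb R$ is a *$(\sigma,M)$-saddle function* if

- (S1) $K(p,q)=-K(q,p)$ for all $p,q$;
- (S2) $K(p,\cdot)-\frac\sigma2\|\cdot\|^2$ is convex for every $p$;
- (S3) $\nabla K$ is $M$-Lipschitz on $X\times X$.

Its *condition number* is $M/\sigma$. Write $D(p)=\nabla_2K(p,p)$. We call $K$ a *lift* of a map $F:H\to H$ if for every $x\in H$ there is a point $p(x)=(x,z(x))\in X$ such that

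$$D(p(x))=(F(x),0).\tag{5}$$

We write $\chi_m(F)$ for the infimum of the condition numbers of lifts with $Z=\mathbb R^m$.

An unused auxiliary variable can be added through a term $\frac\sigma2(\|z'\|^2-\|z\|^2)$, so $\chi_m(F)$ is nonincreasing in $m$. When $F(0)=0$, we always translate $Z$ so that $p(0)=0$ and $D(0)=0$.

*Example 2.2* Let $X=U\times V$ be any orthogonal splitting. Let $\Phi(u,v)$ be $\sigma$-strongly convex in $u$ and $\sigma$-strongly concave in $v$, with an $M$-Lipschitz gradient. Then

$$K((u,v),(u',v'))=\Phi(u',v)-\Phi(u,v')$$

is a $(\sigma,M)$-saddle function with $D=(\nabla_u\Phi,-\nabla_v\Phi)$. Thus our lower bounds cover ordinary min-max problems.

**Lemma 2.3** ([12, 16]; see also [2]) *Let $E$ be a subset of a Hilbert space $Y$, and let $\varphi:E\to\mathbb R$, $T:E\to Y$ and $M>0$. There is a function on $Y$ with an $M$-Lipschitz gradient, with values $\varphi$ and gradients $T$ on $E$, if and only if for all $x,y\in E$*

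$$\varphi(y)\le\varphi(x)+\tfrac12\langle Tx+Ty,y-x\rangle+\tfrac M4\|x-y\|^2-\tfrac1{4M}\|Tx-Ty\|^2.\tag{6}$$

**Lemma 2.4** ([4, Theorem 18.15]) *For a Fréchet differentiable convex function $\varphi$ on a Hilbert space and $M>0$, the following are equivalent: $\nabla\varphi$ is $M$-Lipschitz; $\frac M2\|\cdot\|^2-\varphi$ is convex; for all $x,y$,*

$$\|\nabla\varphi(x)-\nabla\varphi(y)\|^2\le M\langle\nabla\varphi(x)-\nabla\varphi(y),x-y\rangle.$$

Applying this to $\psi+\frac M2\|\cdot\|^2$ with constant $2M$ shows that a differentiable $\psi$ has an $M$-Lipschitz gradient whenever both functions $\frac M2\|\cdot\|^2\pm\psi$ are convex. Also, if $\psi\ge0$ has an $M$-Lipschitz gradient, then evaluating it at $x-\nabla\psi(x)/M$ gives

$$\|\nabla\psi(x)\|^2\le2M\psi(x).\tag{7}$$

**Lemma 2.5** (Borsuk–Ulam; see [13]) *If $m<n$, every continuous map from a sphere in $\mathbb R^n$ to $\mathbb R^m$ takes equal values at some pair of antipodal points.*

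The next lemma encodes a Lipschitz map as a gradient on a product space. Azagra et al. [3] used this device to prove Kirszbraun's theorem.

**Lemma 2.6** *Let $E\subset H$ be nonempty and let $R:E\to H$ be $\rho$-Lipschitz. There is a skew-symmetric $k_0:H\times H\to\mathbb R$ with a $\rho$-Lipschitz gradient such that $\nabla k_0(w,w)=(-Rw,Rw)$ for all $w\in E$.*

*Proof* If $\rho=0$, then $R$ is constant and we take $k_0(u,v)=\langle R,v-u\rangle$. Otherwise, prescribe the value $0$ and the gradient $(-Rw,Rw)$ at each point $(w,w)$ with $w\in E$. The inner product in (6) vanishes, so (6) with $M=\rho$ is the Lipschitz condition on $R$. Let $\Phi$ be the extension given by Lemma 2.3, and set $k_0(u,v)=\frac12(\Phi(u,v)-\Phi(v,u))$. □

**Lemma 2.7** *Let $K$ be a $(\sigma,M)$-saddle function.*

(i) *The map $D$ is $\sigma$-strongly monotone and $M$-Lipschitz, and*

$$\langle D(p),q-p\rangle\le K(p,q)\le\langle D(q),q-p\rangle.\tag{8}$$

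(ii) *If $K$ is a lift of a map $F$, then*

$$\sigma\|p(x)-p(y)\|^2\le\langle F(x)-F(y),x-y\rangle,\qquad\|F(x)-F(y)\|\le M\|p(x)-p(y)\|.\tag{9}$$

*In particular, $z(\cdot)$ is $(M/\sigma)$-Lipschitz when $\sigma>0$.*

(iii) *Suppose that $f$ satisfies Condition A, $K$ is a lift of $F$, and $\sigma>0$. For every nonempty closed convex $\Omega$, the unique saddle point of*

$$\max_{p\in\Omega\times Z}\ \min_{q\in\Omega\times Z}K(p,q)\tag{10}$$

*is $(p(x^*),p(x^*))$, where $x^*$ solves (2).*

*Proof* By (S1) and (S2), $K(p,q)\ge\langle D(p),q-p\rangle+\frac\sigma2\|q-p\|^2$. Exchanging $p$ and $q$ gives (8) and strong monotonicity. The Lipschitz bound follows from $\nabla K(p,p)=(-D(p),D(p))$. Part (ii) follows from (i) and (5).

For (iii), put $p^*=p(x^*)$. By (3), (5) and (8), we have $K(q,p^*)\le0\le K(p^*,q)$ for all $q\in\Omega\times Z$. Uniqueness follows from strict concavity and convexity. □

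## 3 The lifts with one auxiliary copy of the space

In this section, we construct a lift with $Z=H$ and show that no auxiliary space does much better. The construction is modeled on the proximal augmented Lagrangian [8, 14], with Lemma 2.6 taking the place of the Moreau envelope.

**Construction 1**

*Initialization.* Take $0\le\sigma<M$ and $F:H\to H$ such that $N=F-\sigma I$ satisfies

$$\langle N(x)-N(y),x-y\rangle\ge\frac{2\sigma}{M^2-\sigma^2}\|N(x)-N(y)\|^2\quad\text{for all }x,y.\tag{11}$$

Put $a=\sqrt{(M^2-\sigma^2)/(2M)}$ and $b=\sqrt{M-\sigma}$.

*Step 1.* For $x\in H$, set

$$Y_x=\frac{N(x)}a,\qquad z(x)=\frac bMY_x,\qquad w_x=ax+bz(x),\qquad R(w_x)=2Y_x-w_x.$$

*Step 2.* Apply Lemma 2.6 to $R$ with $\rho=1$, and set

$$k(u,v)=\tfrac14(\|v\|^2-\|u\|^2)+\tfrac12k_0(u,v).$$

*Step 3.* Define

$$K((x,z),(x',z'))=\tfrac\sigma2(\|x'\|^2-\|x\|^2)+\tfrac M2(\|z'\|^2-\|z\|^2)+k(ax+bz',ax'+bz).$$

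**Theorem 3.1** *Under (11), Construction 1 is well defined, and $K$ is a $(\sigma,M)$-saddle function that lifts $F$. In particular, every monotone $F:H\to H$ has a lift with $Z=H$ and $\sigma=0$.*

*Proof* Step 1: The map $R$ is well defined and nonexpansive.

Let $\Delta$ denote the difference between the values at two points of $H$. Since $w_x-Y_x=ax-\frac\sigma MY_x$, inequality (11) gives

$$\langle\Delta Y,\Delta w-\Delta Y\rangle=\langle\Delta N,\Delta x\rangle-\frac{\sigma}{Ma^2}\|\Delta N\|^2\ge0.$$

This is equivalent to $\|2\Delta Y-\Delta w\|\le\|\Delta w\|$, as required.

It follows that $k$ is skew-symmetric and $\nabla k(w_x,w_x)=(-Y_x,Y_x)$. Since $\nabla k_0$ is nonexpansive, the functions

$$k(u,v)+\tfrac12\|u\|^2\quad\text{and}\quad\tfrac12\|v\|^2-k(u,v)\tag{12}$$

are jointly convex.

Step 2: The function $K$ satisfies (S1)–(S3).

Property (S1) is immediate. Write $p=(x,z)$, $q=(x',z')$, $u=ax+bz'$ and $v=ax'+bz$. For fixed $p$, the function $K(p,q)-\frac\sigma2\|q\|^2$ differs from $k(u,v)+\frac12\|u\|^2$ by an affine function of $q$, because $b^2=M-\sigma$. Hence (S2) follows from (12).

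Next,

$$\begin{aligned}\tfrac M2(\|p\|^2+\|q\|^2)-K(p,q)={}&\tfrac{M+\sigma}2\|x\|^2+\bigl[\tfrac12\|v\|^2-k(u,v)\bigr]\\&+\tfrac12\bigl[(M-\sigma)\|x'\|^2+2M\|z\|^2-\|ax'+bz\|^2\bigr].\end{aligned}$$

The first bracket is convex by (12). The second is a nonnegative quadratic form by the Cauchy–Schwarz inequality, since

$$\frac{a^2}{M-\sigma}+\frac{b^2}{2M}=1.$$

Thus $\frac M2\|\cdot\|^2-K$ is convex on $X\times X$. By (S1), so is $\frac M2\|\cdot\|^2+K$. The observation after Lemma 2.4 gives (S3).

Step 3: The function $K$ lifts $F$.

At $p=q=(x,z(x))$ we have $u=v=w_x$. Therefore

$$D(x,z(x))=(\sigma x+aY_x,\ Mz(x)-bY_x)=(F(x),0).$$

Finally, for $\sigma=0$, condition (11) is monotonicity. □

**Theorem 3.2** *Let $f$ satisfy Condition A, and let $\tau$ be the contraction gap of $F$.*

(i) *There is a lift with $Z=\{0\}$ and condition number $2/\tau-1$.*

(ii) *There is a lift with $Z=H$ and condition number $\sqrt{4/\tau-3}$.*

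(iii) *Every lift, with any $Z$, has condition number at least $1/\sqrt{\tau(2-\tau)}$.*

*The bounds in* (ii) *and* (iii) *differ by a factor smaller than $\sqrt8$.*

*Proof* Choose $\mu>0$ such that $I-\mu F$ is $\rho$-Lipschitz with $\rho=1-\tau$, and put $\sigma=\tau/\mu$.

(i) Apply Lemma 2.6 to $\mu F-I$. Then

$$K(x,y)=\mu^{-1}\bigl[\tfrac12\|y\|^2-\tfrac12\|x\|^2+k_0(x,y)\bigr]$$

is a lift with constants $\sigma=(1-\rho)/\mu$ and $M=(1+\rho)/\mu$.

(ii) For $\tau=1$, use (i). Otherwise, put $N=F-\sigma I$. The contraction property reads $\|\rho\Delta x-\mu\Delta N\|\le\rho\|\Delta x\|$, that is,

$$\langle\Delta N,\Delta x\rangle\ge\frac\mu{2\rho}\|\Delta N\|^2.$$

This is (11) with $M^2=\sigma^2+4\rho\sigma/\mu=\sigma^2(4/\tau-3)$. Now apply Theorem 3.1.

(iii) Take any lift with constants $\sigma'>0$ and $M'$, and put $t=\sigma'/M'^2$. By (9),

$$\|\Delta x-t\Delta F\|^2\le\|\Delta x\|^2-(\sigma'/M')^2\|\Delta p\|^2\le\bigl(1-(\sigma'/M')^2\bigr)\|\Delta x\|^2.$$

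Hence $(\sigma'/M')^2\le1-\rho^2=\tau(2-\tau)$.

The squared ratio of the two bounds is $(4-3\tau)(2-\tau)<8$. □

For $0<\tau<1$, define on $\mathbb R^n$

$$F_\tau(x)=x+(Q-1)x^+,\qquad Q=2/\tau-1.\tag{13}$$

Since $\operatorname{Lip}(I-\mu F_\tau)=\max\{|1-\mu|,|1-\mu Q|\}$, its contraction gap is $\tau$. This example shows that the leading constant in Theorem 3.2(ii) is the best possible.

**Theorem 3.3** *Every lift of $F_\tau$, with any Hilbert space $Z$, has condition number at least $\sqrt{4/\tau-2}-12$.*

*Proof* Let $K$ be a lift with $\sigma>0$, and put $\chi=M/\sigma$ and $M_0=M+\sigma$. The function

$$K_0(p,q)=K(p,q)-\tfrac\sigma2(\|q\|^2-\|p\|^2)$$

is a $(0,M_0)$-saddle function with diagonal gradient $D_0=D-\sigma I$.

Let $e$ be the first coordinate vector and let $s,t>0$. Set

$$p=p(-se),\quad q=p(te),\quad u=D_0(p),\quad v=D_0(q),\quad d=(p,-q),\quad w=(v,u).$$

By Lemma 2.7, $\|w\|\le M_0\|d\|$ and $\varepsilon:=\langle u,p\rangle+\langle v,q\rangle\ge0$. By (5),

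$$S:=s^2+Qt^2=\varepsilon+\sigma\|d\|^2.\tag{14}$$

Step 1: We estimate $\nabla K_0$ at $(p,0)$ and $(0,q)$.

Write

$$\nabla K_0(p,0)=(0,u)+\xi,\qquad\nabla K_0(0,q)=(-v,0)+\xi'.$$

By (8), the functions $-K_0(\cdot,0)$ and $K_0(p,\cdot)-\langle u,\cdot-p\rangle$ are nonnegative. Apply (7) to the first at $p$ and to the second at $0$, and add. This gives $\|\xi\|^2\le2M_0\langle u,p\rangle$. The same argument at $(q,0)$, together with (S1), gives $\|\xi'\|^2\le2M_0\langle v,q\rangle$. Thus

$$\|\xi\|^2+\|\xi'\|^2\le2M_0\varepsilon.\tag{15}$$

Step 2: We compare the two points.

Put $B=-\langle v,p\rangle-\langle u,q\rangle$. Apply (6) to $K_0$ with $x=(p,0)$ and $y=(0,q)$. Since $K_0(p,0)\le0\le K_0(0,q)$, we get

$$2B+2\langle\xi+\xi',d\rangle\le M_0\|d\|^2-\frac{\|w+\xi-\xi'\|^2}{M_0}.$$

Note that $\|d+w/M_0\|^2+\|d-w/M_0\|^2\le4\|d\|^2$. Using (15) and then (14), we obtain

$$\begin{aligned}2B+\frac{\|w\|^2}{M_0}&\le M_0\|d\|^2-2\langle\xi,d+w/M_0\rangle-2\langle\xi',d-w/M_0\rangle\\&\le M_0\|d\|^2+4\sqrt{2M_0\varepsilon}\,\|d\|\\&\le M_0\|d\|^2+\frac{M_0\varepsilon}\sigma+8\sigma\|d\|^2\le(\chi+9)S.\end{aligned}\tag{16}$$

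Step 3: We choose $s$ and $t$.

By (5), (14) and $2\sigma\le M_0$,

$$B=(Q+1)st+2\sigma\langle p,q\rangle\ge Qst-S,$$

$$\|w\|^2\ge\|v\|^2\ge Q^2t^2-2\sigma Qt^2\ge Q^2t^2-M_0S.$$

Inequality (9) at $-e$ and $0$ gives $\sigma\le1$. Hence $M_0\le\chi+1\le c$, where $c=\chi+12$. Now (16) yields

$$2Qst+\frac{Q^2t^2}c\le c(s^2+Qt^2).$$

For $s=Q$ and $t=c$, this says that $c^2\ge2Q=4/\tau-2$. □

## 4 The lifts with fewer auxiliary variables

In this section, $H=\mathbb R^n$. We show that $n-1$ auxiliary variables do not suffice for the gain obtained in Section 3.

For the bound in terms of $\kappa$, we need a Lipschitz monotone map that is nonlinear in all $n$ directions on the set where $\langle G(x),x\rangle=0$. On a cone, our map is an instance of the homogeneous embedding of Andersen and Ye [1]. Write $x=(x_1,\bar x)\in\mathbb R\times\mathbb R^{n-1}$.

**Lemma 4.1** *For $n\ge2$ there is a monotone, $5$-Lipschitz, positively homogeneous map $G:\mathbb R^n\to\mathbb R^n$ such that*

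$$G(x)=0\ \text{ if }\|\bar x\|\le x_1/2,\qquad G(x)=(-x_1,\bar x)\ \text{ if }\|\bar x\|=x_1.\tag{17}$$

*In both cases $\langle G(x),x\rangle=0$.*

*Proof* Case 1: $n=2$. Let $W=\{x:|x_2|\le x_1\}$, with metric projection $P_W$. Put $Jx=(-x_2,x_1)$ and $h(t)=\operatorname{sign}(t)(2|t|-1)^+$. Define $\Gamma(0)=0$ and

$$\Gamma(x)=\nu(x)Jx+4(x-P_Wx),\qquad\nu(x)=h\Bigl(\frac{x_2}{\max\{|x_1|,|x_2|\}}\Bigr).$$

This map is continuous and positively homogeneous, and it satisfies (17).

The function $\nu$ depends only on the polar angle $\vartheta$. Let $\dot\nu$ be its angular derivative, and let $\Pi$ be the orthogonal projection onto the line spanned by $Jx$. Outside finitely many rays, the derivative of $\nu(x)Jx$ is $\nu J+\dot\nu\Pi$. There are three kinds of region.

- In $W$, we have $\nu=h(\tan\vartheta)$, $0\le\dot\nu\le4$ and $P_W=I$.
- In $-W$, we have $\nu=h(-\tan\vartheta)$, $-4\le\dot\nu\le0$ and $P_W=0$.
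- In each remaining sector, $\nu$ is constant and $P_W$ is an orthogonal projection onto a line.

In every case $\Gamma'=\nu J+A$, where $|\nu|\le1$ and $A$ is symmetric with $0\le A\le4I$. Integration along segments shows that $\Gamma$ is monotone and $5$-Lipschitz.

Case 2: $n>2$. The component $\Gamma_1$ is even in $x_2$, and $\Gamma_2$ is odd. We may therefore define, for $r\ge0$ and $\|\omega\|=1$,

$$G(x_1,r\omega)=\bigl(\Gamma_1(x_1,r),\Gamma_2(x_1,r)\omega\bigr).$$

For $x=(x_1,r\omega)$ and $y=(y_1,r'\omega')$, the quantities

$$\langle G(x)-G(y),x-y\rangle\quad\text{and}\quad25\|x-y\|^2-\|G(x)-G(y)\|^2$$

are affine in $\langle\omega,\omega'\rangle\in[-1,1]$. At the endpoints they equal the corresponding quantities for $\Gamma$ at $(x_1,r)$ and $(y_1,\pm r')$. Hence both are nonnegative. □

**Lemma 4.2** *Let $K$ be a $(\sigma,M)$-saddle function with $D(0)=0$. Let $\bar p=\sum_j\lambda_jp_j$ be a finite convex combination, and put $\varepsilon=\sum_j\lambda_j\langle D(p_j),p_j\rangle$. Then*

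$$\Bigl\|\sum_j\lambda_jD(p_j)+\nabla_1K(0,\bar p)\Bigr\|^2\le2M\varepsilon.$$

*If $\varepsilon=0$, the left side vanishes even when* (S3) *is replaced by differentiability.*

*Proof* By convexity and (8), the function

$$\psi(r)=\sum_j\lambda_j\langle D(p_j),p_j-r\rangle-K(r,\bar p)$$

is nonnegative on $X$. Since $K(0,\bar p)\ge0$, we have $\psi(0)\le\varepsilon$. Apply (7) at $0$. If $\varepsilon=0$, then $0$ minimizes $\psi$, so $\nabla\psi(0)=0$. Neither this argument nor (8) uses (S3). □

For $0<\beta\le L$, define

$$F_{\beta,L}=\beta I+\gamma G,\qquad\gamma=(L-\beta)/5.\tag{18}$$

This map is $\beta$-strongly monotone and $L$-Lipschitz.

**Theorem 4.3** *Let $0\le m<n$.*

(i) *For $0<\tau<1$, we have $\chi_m(F_\tau)=2/\tau-1$.*

(ii) *If $n\ge2$, then $\chi_m(F_{\beta,L})\ge(\kappa-1)^2/1400$.*

(iii) *If $n\ge2$, then $G$ has no lift with $Z=\mathbb R^m$, even if $\sigma=0$ and* (S3) *is replaced by differentiability.*

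*Proof* Step 1: Proof of (i).

Take a lift with $\sigma>0$. The map $z(\cdot)$ is continuous by Lemma 2.7. Apply Lemma 2.5 on a sphere inside the positive orthant to get $x\ne y$ there with $z(x)=z(y)$. Then (9) gives $Q\|x-y\|\le M\|x-y\|$. As in Theorem 3.3, $\sigma\le1$. Hence $M/\sigma\ge Q$, and Theorem 3.2(i) gives equality.

Step 2: A family of test points.

Let $n\ge2$ and fix a unit vector $\omega\in\mathbb R^{n-1}$. For a unit vector $c=(c_1,\bar c)\in\mathbb R^n$, put

$$y_1(c)=(\|\bar c\|,\bar c),\qquad y_2(c)=(2\|\bar c\|,-\bar c),$$

$$y_3(c)=(|c_1|,c_1^+\omega),\qquad y_4(c)=(|c_1|,-c_1^+\omega).$$

These points depend continuously on $c$, and each is covered by (17). Thus $\langle G(y_j(c)),y_j(c)\rangle=0$. Moreover,

$$\sum_jy_j(c)=(3\|\bar c\|+2|c_1|,0)=\sum_jy_j(-c),\qquad\sum_j\|y_j(c)\|^2\le7.\tag{19}$$

We also have $\sum_jG(y_j(c))=(-\|\bar c\|-2c_1^+,\bar c)$, and so

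$$\sum_j\bigl[G(y_j(c))-G(y_j(-c))\bigr]=2(-c_1,\bar c).\tag{20}$$

Step 3: Proof of (ii).

Take a lift of $F_{\beta,L}$ with $\sigma>0$. By Lemma 2.5, there is a unit vector $c$ with

$$\sum_jz(y_j(c))=\sum_jz(y_j(-c)).$$

By (19), the four points $p(y_j(c))$ and the four points $p(y_j(-c))$ have the same mean $\bar p$. Lemma 4.2 applies to each quadruple with $\varepsilon\le7\beta/4$. Hence both means of $D$ lie within $\sqrt{7M\beta/2}$ of $-\nabla_1K(0,\bar p)$.

By (5), (19) and (20), these two means are at distance $\gamma/2$ from each other. Therefore $\gamma^2/4\le14M\beta$. Inequality (9) at $(1,0)$ and the origin gives $\sigma\le\beta$. It follows that

$$\frac M\sigma\ge\frac{\gamma^2}{56\beta^2}=\frac{(\kappa-1)^2}{1400}.$$

Step 4: Proof of (iii).

Suppose that such a lift exists. Here $z(\cdot)$ need not be continuous. Let $e_1,\dots,e_n$ be the coordinate vectors. Since $m<n$, there is a nonzero $\alpha\in\mathbb R^n$ with

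$$\sum_i\alpha_i\sum_j\bigl[z(y_j(e_i))-z(y_j(-e_i))\bigr]=0.$$

By (19), the same relation holds with $p(\cdot)$ in place of $z(\cdot)$. Its coefficients sum to zero. Separating the positive and negative ones and normalizing gives two convex combinations with the same mean, each with $\varepsilon=0$. By Lemma 4.2, the corresponding combinations of values of $G$ coincide. By (20), this means that $2(-\alpha_1,\bar\alpha)=0$, a contradiction. □

**Corollary 4.4** *Let $n\ge2$ and $\kappa\ge1$. Let $\chi(n,m,\kappa)$ be the supremum of $\chi_m(F)$ over all bifunctions on $\mathbb R^n$ satisfying Condition A with $L/\beta=\kappa$. Then*

$$\frac{(\kappa-1)^2}{1400}\le\chi(n,m,\kappa)\le4\kappa^2\quad\text{if }m<n,$$

$$\kappa\le\chi(n,m,\kappa)\le\sqrt8\,\kappa\quad\text{if }m\ge n.$$

*Proof* The upper bounds follow from Theorem 3.2 and (4). The first lower bound is Theorem 4.3(ii).

For the second, take $F=\beta I+\sqrt{L^2-\beta^2}\,J$, where $J$ is the quarter turn in the first two coordinates and is zero on the others. For every $\mu$,

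$$\|(I-\mu F)e_1\|^2=1-2\mu\beta+\mu^2L^2\ge1-\kappa^{-2}.$$

Thus $\tau(2-\tau)\le\kappa^{-2}$, and Theorem 3.2(iii) applies. □

For problem (2), one might ask for less than (5). Call a $(\sigma,M)$-saddle function with $\sigma>0$ a *weak lift* if, for every nonempty closed convex $\Omega$, problem (10) has a saddle point $(p,p)$ whose $H$-component solves (2). Every such $\Omega$ is a lower-level solution set: take $C=\Omega$ and $g=0$.

**Theorem 4.5** *Consider weak lifts with $Z=\mathbb R^m$.*

(i) *For $n\ge2$ and $0<\tau<1$, some bifunction on $\mathbb R^n$ satisfies Condition A, has contraction gap $\tau$, and has only weak lifts of condition number at least $\sqrt{4/\tau-2}-12$. Those with $m\le n-2$ have condition number at least $2/\tau-1$.*

(ii) *For $n\ge3$ and $0<\beta\le L$, some bifunction on $\mathbb R^n$ satisfies Condition A with these constants, and all its weak lifts with $m\le n-2$ have condition number at least $(\kappa-1)^2/1400$.*

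*Proof* On $\mathbb R^{n-1}$, let $F_0=F_\tau$ and $\beta=1$ in case (i), and let $F_0=F_{\beta,L}$ in case (ii). Define

$$F(x',x_n)=(F_0(x'),1+\beta x_n).$$

This map has the required constants. Let $K$ be a weak lift of it. By Theorems 3.3 and 4.3, it suffices to prove that $\chi_m(F_0)\le M/\sigma$.

For $x=(x',0)$, take $\Omega=\{y:\langle F(x),y-x\rangle\ge0\}$. Then $x$ solves (2). The optimality condition for (10) gives $z(x')\in\mathbb R^m$ and $\theta(x')\ge0$ with

$$D(x',0,z(x'))=\bigl(\theta(x')F_0(x'),\theta(x'),0\bigr).\tag{21}$$

Restrict both arguments of $K$ to the subspace $x_n=0$. The result $K'$ is a $(\sigma,M)$-saddle function that lifts $\theta F_0$. By Lemma 2.7(ii), $z(\cdot)$ is Lipschitz, so $\theta$ is continuous by (21). Translate so that $z(0)=0$. Then $K'$ and its gradient vanish at $(0,0)$.

Since $F_0$ is positively homogeneous, the $(\sigma,M)$-saddle function $\delta^{-2}K'(\delta\,\cdot,\delta\,\cdot)$ lifts $x'\mapsto\theta(\delta x')F_0(x')$ for every $\delta>0$. Its auxiliary map is $\delta^{-1}z(\delta\,\cdot)$. By the Arzelà–Ascoli theorem, these functions, their gradients and the auxiliary maps converge locally uniformly along a sequence $\delta\to0$.

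The limit is a $(\sigma,M)$-saddle function that lifts $\theta(0)F_0$. By (9), $\theta(0)>0$. Dividing by $\theta(0)$ gives a lift of $F_0$ with condition number $M/\sigma$. □

## 5 Examples

*Example 5.1* Let $H=\mathbb R$ and $F(x)=x+24x^+$, so that $\tau=1/13$. By Theorem 4.3(i), the best condition number without auxiliary variables is $25$.

In Construction 1, take $\sigma=1$ and $M=7$. We may use $k(u,v)=\frac12((v^+)^2-(u^+)^2)$. Then $K=\Phi(x',z)-\Phi(x,z')$, where

$$\Phi(x,z)=\tfrac12x^2-\tfrac72z^2+\tfrac12\Bigl[\bigl(\sqrt{24/7}\,x+\sqrt6\,z\bigr)^+\Bigr]^2.$$

This function is $1$-strongly convex in $x$ and $1$-strongly concave in $z$. Its two Hessians have eigenvalues $\{1,-7\}$ and $\{7,-25/7\}$. Moreover, $\max_z\Phi(x,z)=\frac12x^2+12(x^+)^2$, whose derivative is $F$. One auxiliary variable thus lowers the condition number from $25$ to $7$.

*Example 5.2* The square-root gain cannot be obtained in general from bilinear coupling, whatever $Z$ is. Suppose that $F(0)=0$ and that a lift with condition number $\chi<\infty$ has the form

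$$K(p,q)=\varphi(q)-\varphi(p)+\langle Ap,q\rangle,$$

where $A$ is bounded, linear and skew. This form is preserved by translation, so we may assume $p(0)=0$ and $\nabla\varphi(0)=0$. By strong convexity and Lemma 2.4,

$$\langle D(p),p\rangle=\langle\nabla\varphi(p),p\rangle\ge\max\bigl\{\sigma\|p\|^2,\ \|\nabla\varphi(p)\|^2/M\bigr\}.$$

The terms containing $A$ cancel in $\langle D(p),q\rangle+\langle D(q),p\rangle$. Hence (5) and the Cauchy–Schwarz inequality give

$$-\langle F(x),y\rangle-\langle F(y),x\rangle\le2\sqrt{\chi\,\langle F(x),x\rangle\langle F(y),y\rangle}.$$

For $F_\tau$ and the points $\pm e_1$, this yields $\chi\ge(Q+1)^2/(4Q)\ge1/(2\tau)$. For $F_{\beta,L}$ and the points $(1,\pm\omega)$, it yields $\chi\ge(\kappa-1)^2/25$.

Table 1 collects the results. All implied constants are absolute.

**Table 1** Worst-case optimal condition number of a lift on $\mathbb R^n$

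| Lifts allowed | Given $\tau$ ($n\ge1$) | Given $\kappa$ ($n\ge2$) |
|---|---|---|
| $m<n$ | $2/\tau-1$ | $\Theta(\kappa^2)$ |
| $m\ge n$ | $2/\sqrt\tau+O(1)$ | $\Theta(\kappa)$ |

## 6 Conclusions

Under Condition A, the upper level of a bilevel equilibrium problem has a smooth saddle formulation that is valid for every lower level. Its best condition number is of order $\tau^{-1/2}$, where $\tau$ is the contraction gap behind the methods of [18]. One auxiliary copy of the space attains this order, and in $\mathbb R^n$ no smaller auxiliary space does so in the worst case.

These are representation results. Evaluating the lift involves a resolvent of $F$ and the extension in Lemma 2.3, so we do not claim a faster algorithm. For weak lifts with $n\ge2$, the case $m=n-1$ remains open.
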